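# Exactness and collapse of energy functions for polynomial Stokes-type systems with control in the constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy functions of Stokes-type differential-algebraic equations (DAEs) are approximated by power series solutions of Hamilton–Jacobi–Bellman (HJB) equations. We ask whether the series represents the energy function when an unbounded control enters the algebraic constraint. For quadratic systems with stabilizable and detectable linearization, it equals the future energy near the origin. For odd degree at least three and stabilizable linearization, the future energy is that of a quotient system determined by the leading term. For cubic systems with injective output matrix, the series of this quotient is the correct one. For a generic leading term of odd degree, the quotient is a point and the past and future energies vanish identically.

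We prove that this collapse occurs for the piecewise linear Galerkin model of Dirichlet control of the one-dimensional Allen–Cahn equation, on every mesh with an interior node. There the series converges to a locally positive definite function, and the future energy of the partial differential equation is positive. Collapse also occurs in any dimension for Lagrange elements with an irreducible mass matrix and a generic reaction coefficient.

## 1 Introduction

Energy functions measure the least cost of reaching a state from rest and of returning it to rest. For a system $\dot x=f(x,u)$ with output $y$ and a parameter $\eta>0$, the past and future energies are

$$
\mathcal E^-_\eta(x^0)=\inf_{\substack{x(-\infty)=0\\ x(0)=x^0}}\frac12\int_{-\infty}^0\eta|y|^2+|u|^2\,dt,\qquad
\mathcal E^+_\eta(x^0)=\inf_{\substack{x(0)=x^0\\ x(\infty)=0}}\frac12\int_0^\infty|y|^2+\frac1\eta|u|^2\,dt. \tag{1}
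$$

In high dimension they are computed from the power series of Al'brekht [2] and Lukes [3]. Kronecker product implementations have made this practical for large control-affine systems [4, 5].

Adjerid and Borggaard [1] carried the method over to DAEs of the form

$$
E_{11}\dot x_1=A_{11}x_1+A_{12}x_2+\sum_{k=2}^qN_kx_1^{\otimes k}+B_1u,\qquad
0=A_{12}^\top x_1+B_2u,\qquad y=C_1x_1, \tag{2}
$$

where $x_1\in\mathbb R^{n_1}$, $x_2\in\mathbb R^{n_2}$ and $u\in\mathbb R^m$. They treat $q=2$ and note that the construction extends to higher degree. They allow $B_2\ne0$, which arises when a Dirichlet control is imposed as a constraint. Index reduction then moves the control inside the nonlinearity. The reduced system has degree up to $q$ in $u$, while the cost remains quadratic.

The series is still the cost of a stabilizing feedback. We ask whether it is the *least* cost and, if it is not, what the least cost is. Comparing the series with simulated closed-loop costs, as in [1], cannot decide this.

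Section 3 justifies the series for $q=2$ and gives a necessary and sufficient condition for $q=3$, under standard assumptions on the linearization. It also finds the asymptotic size of the region on which a large amplitude bound restores the series. Section 4 identifies the energy function in odd degree through a quotient system. Section 5 shows that standard finite element models of boundary control can have zero energy on every mesh. Their energies therefore do not converge to that of the partial differential equation.

It is classical that a cost growing more slowly than the dynamics may have no minimizer; see [11] for control-polynomial systems with unbounded controls. Our aim is to determine the infimum. We use the saturation method of Jurdjevic and Kupka [7]. The scaling in Lemma 8, and its combination with Brouwer's theorem, follow Glatt-Holtz, Herzog and Mattingly [8]. Those works concern controllability with additive controls, for which fast motions are expensive. Here they cost nothing in the limit. Treating part of the state as a new control is an idea found in Kelley [9] and in Agrachev and Sarychev [10].

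For partial differential equations, the closest results that we know of are positive. Finite element approximations of linear parabolic Dirichlet control converge [12]. Semilinear problems with distributed or Neumann controls are well posed without control bounds [13]. To our knowledge, the quotient formula, the radius formula and the finite element collapse are new.

## 2 Background

Controls belong to $L^q_{\rm loc}$ and have no amplitude bound unless one is stated. An infimum over the empty set is $+\infty$.

### 2.1 Power series solutions of the HJB equation

Consider a polynomial system $\dot z=\varphi(z,v)$ with $\varphi(0,0)=0$, linear part $Az+Bv$ and running cost $\ell=\frac12|Hz+Kv|^2$. We call this problem *regular* if $K$ is injective, $(A,B)$ is stabilizable, and, for complex vectors,

$$
Az+Bv=\lambda z,\quad Hz+Kv=0,\quad \operatorname{Re}\lambda\ge0\quad\Longrightarrow\quad z=0. \tag{3}
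$$

The associated Riccati equation then has a stabilizing solution $W\succeq0$.

**Theorem 1** ([2, 3]). *For a regular problem there are unique analytic germs $V(z)=\frac12z^\top Wz+O(|z|^3)$ and $\kappa(z)=O(|z|)$ such that $A+B\kappa'(0)$ is Hurwitz and the function*

$$
\mathcal H(z,v)=\nabla V(z)\cdot\varphi(z,v)+\ell(z,v)
$$

*satisfies $\mathcal H=0$ and $\partial_v\mathcal H=0$ at $v=\kappa(z)$.*

Lukes takes $\ell$ positive definite, but the construction needs only the stabilizing Riccati solution. Eliminating $v$ near zero gives an analytic Hamiltonian system with a hyperbolic equilibrium, whose stable manifold is the graph of $\nabla V$.

We call $V$ the *Al'brekht function*. Along any trajectory, $\frac{d}{dt}V=\mathcal H-\ell$. Thus the feedback $\kappa$ has cost $V(z^0)$ for small $z^0$. A trajectory that tends to zero with $\mathcal H\ge0$ throughout costs at least $V(z^0)$.

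### 2.2 Index reduction

We follow [1, 6]. Assume that $E_{11}$ and $A_{12}^\top E_{11}^{-1}A_{12}$ are invertible and that $n=n_1-n_2\ge1$. Let the columns of $\Theta$ be a basis of $\ker A_{12}^\top$, and put

$$
G=E_{11}^{-1}A_{12}(A_{12}^\top E_{11}^{-1}A_{12})^{-1}B_2,\qquad E_d=\Theta^\top E_{11}\Theta .
$$

The matrix $E_d$ is invertible, and the constraint says that $x_1=\Theta x-Gu$ with $x\in\mathbb R^n$. Multiplication by $E_d^{-1}\Theta^\top$ removes $x_2$ and $\dot u$ and gives

$$
\dot x=f(x,u)=Ax+Bu+\sum_{k=2}^qf_k(x,u),\qquad y=Cx+Du, \tag{4}
$$

where

$$
f_k(x,u)=E_d^{-1}\Theta^\top N_k(\Theta x-Gu)^{\otimes k},\qquad C=C_1\Theta,\qquad D=-C_1G .
$$

As in [1], the energy functions of (2) are those of (4). Sections 3 and 4 hold for any $D$, including the choice $D=0$ also used in [1].

We write $\mathcal E=\mathcal E_\eta^+$ and $\ell=\frac12|y|^2+\frac1{2\eta}|u|^2$. This problem is regular exactly when $(A,B)$ is stabilizable and $(A,C)$ is detectable. If $(A,C)$ is also observable, then $W\succ0$. Concatenating controls gives, along every trajectory,

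$$
\mathcal E(x(0))\le\int_0^T\ell\,dt+\mathcal E(x(T)). \tag{5}
$$

The past energy is $\eta$ times the future energy of $\dot x=-f(x,u)$. Results about $\mathcal E$ therefore apply to it when their hypotheses hold for the reversed system.

## 3 Exactness of the power series

**Lemma 2.** *If a regular problem has degree at most two in the control, its future energy equals $V$ near the origin.*

*Proof.* The function $\mathcal H(z,\cdot)$ is a quadratic polynomial with Hessian $K^\top K+O(|z|)$. Hence there is $r>0$ such that $\mathcal H(z,v)\ge0$ for $|z|\le r$ and all $v$. Admissible trajectories that stay in this ball cost at least $V(z^0)$.

To treat the others, put $o=Hz+Kv$ and $Q=I-KK^\dagger$. Then $v=K^\dagger(o-Hz)$ and $Qo=QHz$. By (3), the pair $(A-BK^\dagger H,QH)$ is detectable. Choose $L$ so that $A_0=A-BK^\dagger H-LQH$ is Hurwitz. Then

$$
Az+Bv=A_0z+(BK^\dagger+LQ)o .
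$$

For $|z|\le1$, the degree assumption bounds the nonlinear terms by $c(|z|^2+|o|^2)$. Let $A_0^\top X+XA_0=-I$. After decreasing $r$, we have

$$
\tfrac{d}{dt}z^\top Xz\le-|z|^2+c'|z|\big(|o|+|z|^2+|o|^2\big)\le c''\ell\qquad\text{for }|z|\le r.
$$

A trajectory that starts sufficiently near zero and reaches $|z|=r$ therefore costs at least a fixed $\delta>0$. For small $z^0$ we have $V(z^0)<\delta$, and $\kappa$ attains $V(z^0)$. ∎

For higher degree, let $\mathcal E^M$ be the future energy under the bound $|u|\le M$. Put $|x|_W=(x^\top Wx)^{1/2}$ and $R=D^\top D+\eta^{-1}I$. Let $\rho(M)$ be the largest $\rho$ such that $V$ is defined and equals $\mathcal E^M$ on $\{|x|_W<\rho\}$.

**Theorem 3.** *Let $q\ge3$, let $(A,B)$ be stabilizable and $(A,C)$ observable, and suppose $f_q(0,\cdot)\not\equiv0$. Then $\mathcal E$ and $V$ agree on no neighborhood of the origin, and*

$$
\lim_{M\to\infty}M^{q-2}\rho(M)=\frac1{2\sigma},\qquad \sigma=\max_{|u|=1}\frac{|f_q(0,u)|_W}{u^\top Ru}.
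$$

*Proof.* Fix $a>0$ and let $|x|_W\le aM^{2-q}$ with $M$ large. On the ball $|u|\le\sqrt M$ we have $\partial_u^2\mathcal H=R+O(M^{1-q/2})$. This ball contains $\kappa(x)$, so $\mathcal H\ge0$ there by convexity.

For $\sqrt M\le|u|\le M$, use $\nabla V=Wx+O(|x|^2)$ and $f(x,u)=f_q(0,u)+O(|u|^{q-1})$ to obtain

$$
\mathcal H(x,u)=\tfrac12u^\top Ru+x^\top Wf_q(0,u)+O(|u|^2/M). \tag{6}
$$

The middle term has absolute value at most $a\sigma\,u^\top Ru$.

Let $a'<a<1/(2\sigma)$. For large $M$, we then have $\mathcal H\ge0$ on the ellipsoid $|x|_W\le aM^{2-q}$ for all $|u|\le M$. Take $|x^0|_W\le a'M^{2-q}$. An admissible trajectory that stays in the ellipsoid costs at least $V(x^0)$. Any other one has a last visit to the boundary, after which it costs at least the minimum of $V$ on the boundary. This minimum exceeds $V(x^0)$ for large $M$. Since $\kappa$ attains $V(x^0)$ within the bound, $\rho(M)\ge a'M^{2-q}$.

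Now let $a>1/(2\sigma)$, let $u_*$ attain $\sigma$, and take

$$
u=Mu_*,\qquad x=-aM^{2-q}f_q(0,u_*)/|f_q(0,u_*)|_W .
$$

By (6), $\mathcal H(x,u)<0$ for large $M$. If $\mathcal E^M$ or $\mathcal E$ agreed with $V$ near $x$, then (5) with this constant control and $T\to0$ would give $\mathcal H(x,u)\ge0$. Hence $\rho(M)\le aM^{2-q}$. These points $x$ tend to zero, which also proves the first assertion. ∎

**Corollary 4.** *Let $(A,B)$ be stabilizable.*

1. *If $q=2$ and $(A,C)$ is detectable, then $\mathcal E=V$ near the origin.*
2. *If $q=3$ and $(A,C)$ is observable, then $\mathcal E=V$ near the origin if and only if $N_3(Gu)^{\otimes3}\in\operatorname{range}A_{12}$ for every $u$.*

*Proof.* Since $\ker\Theta^\top=\operatorname{range}A_{12}$, the last condition says that $f_3(0,\cdot)\equiv0$. Equivalently, $f$ has degree at most two in $u$. Apply Lemma 2 and Theorem 3. ∎

## 4 Quotient formulation

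We now determine the energy function when $q$ is odd.

**Definition 1.** Let $\mathcal S$ be the smallest subspace of $\mathbb R^n$ such that $f_q(s,v)\in\mathcal S$ for all $s\in\mathcal S$ and $v\in\mathbb R^m$. It is reached in at most $n$ steps of the recursion

$$
\mathcal S_0=\{0\},\qquad \mathcal S_{j+1}=\mathcal S_j+\operatorname{span}\{f_q(s,v):s\in\mathcal S_j,\ v\in\mathbb R^m\}. \tag{7}
$$

Choose a complement $\mathcal Z$ of $\mathcal S$, and let $P$ project onto $\mathcal Z$ along $\mathcal S$. The *quotient problem* has state $z\in\mathcal Z$, control $(u,s)\in\mathbb R^m\times\mathcal S$, dynamics

$$
\dot z=Pf(z+s,u), \tag{8}
$$

and running cost $\ell(z+s,u)$. Its future energy is denoted by $\widetilde{\mathcal E}$.

**Theorem 5.** *Let $q\ge3$ be odd.*

**(a)** *If $(A,B)$ is stabilizable, then $\mathcal E(x)=\widetilde{\mathcal E}(Px)$ for all $x\in\mathbb R^n$.*

**(b)** *Suppose in addition that $q=3$, that $\ker C\cap\mathcal S=\{0\}$, and that*

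$$
Cx=0,\quad (A-\lambda I)x\in\mathcal S+i\mathcal S,\quad\operatorname{Re}\lambda\ge0\quad\Longrightarrow\quad x=0 .
$$

*Then the quotient problem is regular, and its Al'brekht function $\widetilde V$ satisfies $\mathcal E(x)=\widetilde V(Px)$ whenever $Px$ is small. If $C$ is injective, both conditions hold and the zero set of $\mathcal E$ is exactly $\mathcal S$.*

**(c)** *Suppose $\mathcal S=\mathbb R^n$, with no assumption on the linearization. For every $\varepsilon>0$, any state can be steered to any other in a time $T\le\varepsilon$ by a control $u\in C_c^\infty(0,T)$ with $\int_0^T|x|^2+|u|^2\,dt\le\varepsilon$. In particular, $\mathcal E_\eta^+\equiv\mathcal E_\eta^-\equiv0$.*

**(d)** *Fix $E_{11}$, $A_{12}$ and $B_2\ne0$. Then $\mathcal S=\mathbb R^n$ for every $N_q$ outside a proper algebraic set.*

The proof is given in Section 7.1.

**Remark 1.** The controls in (c) give smooth solutions of (2), including the multiplier $x_2$. They also show that the controllability energy $\mathcal E_0^-$ vanishes.

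**Remark 2.** The recursion (7) can be run with the original matrices. Indeed, $\Theta f_q(s,v)$ is the first block of the solution of

$$
\begin{pmatrix}E_{11}&A_{12}\\A_{12}^\top&0\end{pmatrix}\begin{pmatrix}w\\ \omega\end{pmatrix}=\begin{pmatrix}N_q(\Theta s-Gv)^{\otimes q}\\0\end{pmatrix}.
$$

If $E_{11}$ is symmetric positive definite, the quotient is again of Stokes type. Let the columns of $Y$ be an $E_{11}$-orthonormal basis of $\Theta\mathcal S$. Replace $A_{12}$, $B_1$ and $B_2$ by $[A_{12}\ \ E_{11}Y]$, $[B_1\ \ 0]$ and $\operatorname{diag}(B_2,-I)$, and put no control penalty on the new input. This input prescribes the $E_d$-orthogonal projection of $x$ onto $\mathcal S$. The new multiplier adds an arbitrary element of $\mathcal S$ to $\dot x$. Index reduction therefore gives (8), with $E_{11}$, $A_{11}$ and the $N_k$ unchanged.

## 5 Examples

### 5.1 Two-state examples

Any polynomial system with $f(0,0)=0$ arises from a DAE (2): replace $u$ by a new state $\omega$ and append $\dot\omega=x_2$, $0=\omega-u$. Consider

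$$
\dot z=s,\qquad\dot s=u+\epsilon u^3,\qquad y=(z,s),\qquad\eta=1,\qquad\epsilon\ne0.
$$

The Al'brekht function begins with $\frac12(\sqrt3z^2+2zs+\sqrt3s^2)$. Here $\mathcal S$ is the $s$-axis, and the quotient is the linear system $\dot z=s$. Theorem 5 gives $\mathcal E(z,s)=\frac12z^2$ everywhere. Both functions are analytic near the origin, but they differ already in the quadratic term. Theorem 3 gives $\rho(M)\sim(2\cdot3^{1/4}|\epsilon|M)^{-1}$.

Some condition on the output is needed in Theorem 5(b). For $\dot z=-z+s^2$, $\dot s=-s+u^3$ and $y=z$, the quotient control $s$ is unpenalized and can only increase $z$. Part (a) gives $\mathcal E=\frac14\max(z,0)^2$, which is not twice differentiable.

### 5.2 Discretized boundary control of the Allen–Cahn equation

Let $\Omega$ be a bounded Lipschitz polytope, and consider

$$
w_t=\alpha\Delta w+\beta w-\gamma(\xi)w^q\ \text{ in }\Omega,\qquad w=u(t)\psi(\xi)\ \text{ on }\partial\Omega, \tag{9}
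$$

with $|y|=\|w\|_{L^2(\Omega)}$. Here $\alpha>0$, $\beta\ge0$, the functions $\gamma$ and $\psi$ are continuous, $q\ge3$ is odd, and $u$ is scalar. The Allen–Cahn equation has $q=3$ and $\gamma=\beta>0$. On an interval, it is the setting of the last Fisher experiment in [1] with $w^2$ replaced by $w^3$.

Take continuous Lagrange elements with interior nodes $\xi_1,\dots,\xi_n$, where $n\ge1$, and nodal basis functions $\phi_1,\dots,\phi_n$. Let $\phi_0$ interpolate $\psi$ at the boundary nodes and vanish at the interior nodes, and assume $\phi_0\ne0$. Put $X_0=\operatorname{span}\{\phi_1,\dots,\phi_n\}$ and $X=X_0\oplus\mathbb R\phi_0$. With $(\cdot,\cdot)$ the $L^2$ inner product, the Galerkin model is

$$
w_h-u\phi_0\in X_0,\qquad(\dot w_h,\phi)+\alpha(\nabla w_h,\nabla\phi)=(\beta w_h-\gamma w_h^q,\phi)\quad\text{for all }\phi\in X_0. \tag{10}
$$

It has the form (2) with mass matrix $E_{11}=[(\phi_i,\phi_j)]_{i,j=0}^n$, $A_{12}=e_0$, $B_1=0$ and $B_2=-1$.

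Let $\Pi_h$ be the $L^2$ projection onto $X_0$, and put $g=\phi_0-\Pi_h\phi_0$. The reduction of Section 2.2 becomes

$$
x=\Pi_hw_h,\qquad w_h=x+ug,\qquad f_q(x,u)=-\Pi_h\big(\gamma(x+ug)^q\big). \tag{11}
$$

**Theorem 6.** *In each of the following cases $\mathcal S=X_0$, so the past and future energies of (10) vanish identically.*

**(i)** *$\Omega=(0,1)$, $\psi(0)=1$, $\psi(1)=0$, $\gamma$ is a nonzero constant, and the elements are piecewise linear on any mesh with an interior node.*

**(ii)** *The dimension and element order are arbitrary, $E_{11}$ is irreducible, and $\gamma$ belongs to an open dense subset of $C(\overline\Omega)$ that depends on the discretization and on $q$.*

The proof is given in Section 7.2. For linear elements, $E_{11}$ is irreducible if the interior nodes form a connected graph, $\psi\ge0$, and $\psi$ is positive at a boundary node adjacent to an interior node.

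In case (i), the linearization gives no warning of the collapse. An uncontrollable mode would be a nonzero $v\in X_0$ with $(v',\phi')=\lambda(v,\phi)$ for all $\phi\in X$, where $\lambda>0$. Let $\xi_{j+1}$ be the first node at which $v\ne0$. For $\phi=\phi_j$, the two sides have opposite signs, so $(A,B)$ is controllable. Since $C$ is injective, the Al'brekht series converges near the origin and has $W\succ0$.

The collapse is created by the discretization, as the next result shows.

**Proposition 7.** *Let $\gamma\ge0$, and let $w^0\ne0$ be continuous on $\overline\Omega$ and zero on $\partial\Omega$. Let $\bar w$ be the uncontrolled solution of (9) starting at $w^0$. The future energy of (9) at $w^0$ is at least*

$$
\frac{\|\bar w\|^2_{L^2((0,1)\times\Omega)}}{2(1+\eta c_0^2)}>0,\qquad c_0=e^\beta|\Omega|^{1/2}\|\psi\|_\infty .
$$

*Proof.* Let $w$ and $\hat w$ start at $w^0$, with continuous controls $u$ and $\hat u$ that vanish at $t=0$. Their difference solves $e_t=\alpha\Delta e+\beta e-ce$ with $c\ge0$. The maximum principle gives $|w-\hat w|\le e^{\beta t}\|\psi\|_\infty\zeta$, where $\zeta_t=\alpha\Delta\zeta$, $\zeta(0)=0$, and $\zeta=|u-\hat u|$ on the boundary.

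The response of the heat equation to a unit boundary step is nondecreasing in time and lies in $[0,1]$. By Duhamel's formula, $\zeta(\cdot,\xi)$ is therefore the convolution of $|u-\hat u|$ with a positive measure of mass at most one. Young's inequality gives

$$
\|w-\hat w\|_{L^2((0,T)\times\Omega)}\le e^{\beta T}|\Omega|^{1/2}\|\psi\|_\infty\|u-\hat u\|_{L^2(0,T)} .
$$

States for general $L^2$ controls are defined by continuous extension and satisfy the same estimate. With $T=1$ and $\hat u=0$, we obtain

$$
\|\bar w\|^2\le(\|w\|+c_0\|u\|)^2\le(1+\eta c_0^2)\big(\|w\|^2+\eta^{-1}\|u\|^2\big).\qquad∎
$$

**Remark 3.** For linear elements, suppose that both the mass matrix and the reaction term are evaluated by nodal quadrature. The interior equations then contain $u$ only through the stiffness matrix. The reduced system is control-affine, so Lemma 2 applies whenever its linearization is stabilizable.

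## 6 Conclusions and Future Work

With a control in the constraint, the validity of the power series depends on the degree of the DAE. Under the usual assumptions on the linearization, the series is exact for the quadratic systems of [1]. In odd degree, the subspace $\mathcal S$ must first be factored out, and generically nothing remains. An amplitude bound $M$ restores the series on a region of radius proportional to $M^{2-q}$, under the hypotheses of Theorem 3.

Two questions remain open. For even $q\ge4$, Theorem 3 detects failure but does not identify the energy function. Also, Theorem 3 concerns a fixed mesh. It would be useful to know how fast $M$ may grow under mesh refinement if the discrete energies are to converge.

## 7 Appendix: proofs of Theorems 5 and 6

### 7.1 Proof of Theorem 5

We begin with a definition and two lemmas. Call a subspace $\mathcal T$ *free* if the following holds for all $r,\varepsilon>0$. There are a time $T\le\varepsilon$ and controls $u_s\in C_c^\infty(0,T)$, indexed by $s\in\mathcal T$ with $|s|\le r$ and continuous in $s$ in the supremum norm, whose trajectories from every $|x^0|\le r$ exist on $[0,T]$ and satisfy

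$$
|x(T)-x^0-s|\le\varepsilon,\qquad\int_0^T|x|^2+|u_s|^2\,dt\le\varepsilon .
$$

**Lemma 8.** *For odd $q\ge3$, the subspace $\mathcal S$ is free.*

*Proof.* The zero subspace is free: take $u=0$ and $T$ small. A sum of two free subspaces is free: split $s$ linearly and concatenate the controls, using a larger radius and half the tolerance. By (7), it remains to show that if $\mathcal T$ is free, $s\in\mathcal T$ and $b=f_q(s,v)\ne0$, then $\mathbb Rb$ is free.

Fix $r$ and $\varepsilon\le1$. For $|\tau b|\le r$, put $(s_\tau,v_\tau)=\tau^{1/q}(s,v)$. Since $q$ is odd, this is continuous in real $\tau$, and $f_q(s_\tau,v_\tau)=\tau b$. For large $\lambda$, choose $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[1/\lambda,1-1/\lambda]$.

Apply the pulse $u(t)=\lambda\chi(\lambda^qt)v_\tau$ on $[0,\lambda^{-q}]$, starting from $\zeta^0+\lambda s_\tau$ with $|\zeta^0|\le r+1$. The function $\zeta(t)=x(\lambda^{-q}t)-\lambda s_\tau$ solves

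$$
\dot\zeta=\lambda^{-q}f(\zeta+\lambda s_\tau,\lambda\chi v_\tau)=f_q(s_\tau,\chi v_\tau)+O(1/\lambda),
$$

uniformly for $\tau$ and $\zeta$ in bounded sets. For large $\lambda$, it follows that $\zeta$ exists on $[0,1]$, is bounded independently of $\lambda$, and satisfies $\zeta(1)=\zeta^0+\tau b+O(1/\lambda)$. The integral of $|x|^2+|u|^2$ over the pulse is $O(\lambda^{2-q})$.

Fix $\lambda$ so that the duration, the error and this integral are at most $\varepsilon/3$. Use freeness of $\mathcal T$ to precede the pulse by a shift through $\lambda s_\tau$ and to follow it by a shift through $-\lambda s_\tau$. Take both shifts with tolerance $\varepsilon/3$ and a sufficiently large radius. The concatenated control is continuous in $\tau$ and has the required properties. ∎

**Lemma 9.** *If $(A,B)$ is stabilizable, then $\mathcal E(x)\le c|x|^2$ near the origin and $\mathcal E$ is upper semicontinuous.*

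*Proof.* A stabilizing linear feedback gives the bound. Take an admissible trajectory from $x^0$ with finite cost $J$. For small $\delta$, choose $T$ with $|x(T)|<\delta$. From all sufficiently nearby initial states, the same control costs at most $J+\delta$ on $[0,T]$ and ends in $\{|x|<\delta\}$. By (5), $\limsup_{x\to x^0}\mathcal E(x)\le J+\delta+c\delta^2$. Let $\delta\to0$ and take the infimum over $J$. ∎

*Proof of Theorem 5.* **(a)** Lemma 8, inequality (5) and Lemma 9 give $\mathcal E(x)\le\mathcal E(x+s)$ for all $x$ and all $s\in\mathcal S$. Using $-s$ as well gives $\mathcal E=\mathcal E\circ P$.

Every admissible trajectory of (4) gives one of (8) with the same cost, by setting $z=Px$ and $s=x-Px$. Hence $\widetilde{\mathcal E}(Px)\le\mathcal E(x)$.

For the converse, we claim that every trajectory of (8) satisfies

$$
\mathcal E(z(0))\le\int_0^T\ell(z+s,u)\,dt+\mathcal E(z(T)). \tag{12}
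$$

First let $(u,s)$ be constant, and let $\Phi_t$ be the flow of $f(\cdot,u)$. Put $\delta=T/k$, $z_0=z(0)$ and $z_{i+1}=P\Phi_\delta(z_i+s)$. Uniformly on bounded sets,

$$
z_{i+1}=z_i+\delta Pf(z_i+s,u)+O(\delta^2).
$$

The error estimate for Euler's method gives $\max_i|z_i-z(i\delta)|=O(\delta)$. By invariance and (5),

$$
\mathcal E(z_i)=\mathcal E(z_i+s)\le\delta\,\ell(z_i+s,u)+O(\delta^2)+\mathcal E(z_{i+1}).
$$

Chain these inequalities, let $k\to\infty$, and use Lemma 9. This proves (12) for constant controls, and hence for step controls.

Step controls are dense in $L^q(0,T)$. The trajectory and its cost depend continuously on the control in this norm, because (8) is polynomial of degree at most $q$. Another use of Lemma 9 proves (12) in general. If $z(T)\to0$ as $T\to\infty$, then $\mathcal E(z(T))\to0$. Thus $\mathcal E\le\widetilde{\mathcal E}$ on $\mathcal Z$.

**(b)** The map $(u,s)\mapsto(Cs+Du,\eta^{-1/2}u)$ is injective because $\ker C\cap\mathcal S=\{0\}$. The linearization of (8) is stabilizable because decaying trajectories of $\dot x=Ax+Bu$ project to it. The premises of (3) give $u=0$, $Cx=0$ and $P(A-\lambda I)x=0$ for $x=z+s$, so $x=0$. The quotient is therefore regular.

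The part of (8) that is cubic in the control is $Pf_3(s,u)$, which vanishes by Definition 1. Lemma 2 and part (a) give $\mathcal E(x)=\widetilde V(Px)$ for small $Px$.

If $C$ is injective, the running cost is positive definite in $(z,u,s)$. Then $\widetilde V$ has a positive definite quadratic part, so $\widetilde{\mathcal E}$ is positive on a small punctured ball and bounded away from zero on its boundary. Every admissible trajectory starting outside crosses this boundary. Hence $\widetilde{\mathcal E}(z)>0$ for all $z\ne0$.

**(c)** Given states $x^0$ and $x^1$, apply Lemma 8 with $r\ge\max(|x^0|,|x^1-x^0|+\varepsilon)$. The error $e(s)=x(T)-x^0-s$ is continuous and satisfies $|e(s)|\le\varepsilon$. The map $s\mapsto x^1-x^0-e(s)$ sends the closed ball of radius $\varepsilon$ about $x^1-x^0$ into itself. By Brouwer's theorem it has a fixed point, for which $x(T)=x^1$. Taking $x^1=0$ or $x^0=0$, and extending the control by zero, shows that both energies vanish.

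**(d)** Choose $v$ with $B_2v\ne0$, and put $b=f_q(0,v)$ and $L=\partial_xf_q(0,v)$. Then $b\in\mathcal S$. Differentiating $f_q(\tau s,v)\in\mathcal S$ at $\tau=0$ gives $L\mathcal S\subset\mathcal S$. Hence $\mathcal S=\mathbb R^n$ whenever $\det[b,Lb,\dots,L^{n-1}b]\ne0$. This determinant is a polynomial in $N_q$, and we show that it is not identically zero.

Since $A_{12}^\top Gv=B_2v\ne0$, the map $(x,t)\mapsto\Theta x-tGv$ is injective. The matrix $E_d^{-1}\Theta^\top$ is surjective. For any controllable pair $(L,b)$, we can therefore choose $N_q$ so that $f_q(x,tv)=t^qb+t^{q-1}Lx$. ∎

### 7.2 Proof of Theorem 6

It is convenient to let $\gamma$ be any finite signed measure on $\overline\Omega$. Define $F_\gamma:X\to X_0$ by

$$
(F_\gamma(w),\phi)=\int w^q\phi\,d\gamma\qquad\text{for all }\phi\in X_0.
$$

Define $\mathcal S$ using $f_q(x,u)=-F_\gamma(x+ug)$, in agreement with (11). Put $\mathcal W=\mathcal S\oplus\mathbb Rg$, so that $F_\gamma(\mathcal W)\subset\mathcal S$. Note that $X_0$ is the orthogonal complement of $g$ in $X$.

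**Lemma 10.** *If $\mathcal S\ne X_0$, then for every $w\in\mathcal W$ there are $\lambda\in\mathbb R$ and a nonzero $v\in X_0$ such that*

$$
\int w^{q-1}v\phi\,d\gamma=\lambda(v,\phi)\qquad\text{for all }\phi\in X. \tag{13}
$$

*Proof.* Define a self-adjoint operator $\mathcal L$ on $X$ by $(\mathcal L\chi,\phi)=\int w^{q-1}\chi\phi\,d\gamma$. For $\chi\in\mathcal W$, we have

$$
q\,\Pi_h\mathcal L\chi=\tfrac{d}{d\tau}F_\gamma(w+\tau\chi)\big|_{\tau=0}\in\mathcal S,\qquad(I-\Pi_h)\mathcal L\chi\in\mathbb Rg .
$$

Thus $\mathcal W$ is invariant under $\mathcal L$. Its orthogonal complement is invariant, nonzero and contained in $X_0$. Take an eigenvector there. ∎

**Lemma 11.** *Let $E$ be an irreducible symmetric positive definite matrix indexed by $0,\dots,n$. For almost every $d\in(0,\infty)^n$, the matrix $\Lambda=\operatorname{diag}(0,d_1,\dots,d_n)$ has the following properties.*

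1. *The entries $1,\dots,n$ of $(E+\Lambda)^{-1}e_0$ are nonzero.*
2. *There are no $\lambda\in\mathbb R$ and $v\ne0$ with $v_0=0$ and $\Lambda v=\lambda Ev$.*

*Proof.* Entry $i$ of $(E+\Lambda)^{-1}e_0$ is a rational function of $d$. Let $J$ be a shortest path from $0$ to $i$ in the graph of $E$, and let $d_j\to\infty$ for $j\notin J$. By the Schur complement formula, this entry tends to the corner entry of $((E+\Lambda)_{JJ})^{-1}$. In path order, $(E+\Lambda)_{JJ}$ is tridiagonal with nonzero off-diagonal entries, so the limit is nonzero. The rational function is thus not identically zero, which proves the first property.

Suppose the second property fails, and let $I$ be the support of $v$. Then $\lambda\ne0$, and $(Ev)_i=0$ for $i\notin I$. Since $0\notin I$ and $E$ is irreducible, these equations confine $v$ to a subspace of dimension at most $|I|-1$ that does not depend on $d$. The remaining equations give $d_i=\lambda(Ev)_i/v_i$ for $i\in I$. After normalizing $v$, these $|I|$ numbers are smooth functions of at most $|I|-1$ parameters. They lie in a null set, and there are finitely many sets $I$. ∎

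*Proof of Theorem 6(i).* Write the nodes as $0=\xi_0<\dots<\xi_{n+1}=1$, and put $h_i=\xi_{i+1}-\xi_i$ and $g_i=g(\xi_i)$. Then $g_0=1$, $g_{n+1}=0$, and orthogonality to $X_0$ reads

$$
h_{i-1}g_{i-1}+2(h_{i-1}+h_i)g_i+h_ig_{i+1}=0,\qquad1\le i\le n .
$$

Backward induction gives $g_{i+1}=-\theta_ig_i$, where

$$
\theta_n=0,\qquad\theta_{i-1}=\frac{h_{i-1}}{2h_{i-1}+(2-\theta_i)h_i}\in(0,\tfrac12).
$$

In the local coordinate $t\in[0,1]$ on $[\xi_i,\xi_{i+1}]$, we therefore have $g=g_ik_i(t)$, with $g_i\ne0$ and $k_i(t)=1-(1+\theta_i)t$.

Suppose $\mathcal S\ne X_0$, and put $p=q-1$. Apply Lemma 10 with $w=g$ and divide by the constant $\gamma$. This gives $\lambda$ and a nonzero $v\in X_0$ such that

$$
\int_0^1(g^p-\lambda)v\phi\,d\xi=0\qquad\text{for all }\phi\in X. \tag{14}
$$

Let $\xi_{j+1}$ be the first node at which $v\ne0$. The product $v\phi_j$ is supported on $[\xi_j,\xi_{j+1}]$, so taking $\phi=\phi_j$ gives

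$$
\lambda=g_j^p\mu,\qquad\mu=6\int_0^1k_j^p\,t(1-t)\,dt .
$$

We show that $\int(g^p-\lambda)v^2\,d\xi<0$, which contradicts (14) with $\phi=v$.

*The element $[\xi_j,\xi_{j+1}]$.* Put $\omega(t)=t^2(1-t)$. The contribution of this element is a positive multiple of

$$
\int_0^1(k_j^p-\mu)t^2\,dt=-\int_0^1k_j^p\,\omega'\,dt=-p(1+\theta_j)\int_0^1k_j^{p-1}\omega\,dt .
$$

Since $p-1$ is odd, $k_j^{p-1}\ge(1-\frac32t)^{p-1}$. The latter function is odd about $t=\frac23$ and positive to the left of this point. Moreover, $\omega(\frac23-\tau)-\omega(\frac23+\tau)=2\tau^3$. Pairing the points $\frac23\pm\tau$ for $0\le\tau\le\frac13$ shows that $\int_0^1k_j^{p-1}\omega\,dt>0$. The contribution is strictly negative.

*Later elements, $p\ge4$.* On these elements $|g|\le|g_j|/2$. Jensen's inequality for the probability measure $6t(1-t)\,dt$ gives

$$
\mu^{4/p}\ge6\int_0^{2/3}(1-\tfrac32t)^4\,t(1-t)\,dt=\frac{68}{945}>\frac1{16}.
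$$

Thus $g^p<\lambda$ there, and the contributions are nonpositive.

*Later elements, $p=2$.* Here $\mu=(3-4\theta_j+3\theta_j^2)/10\ge7/40$. For $i>j$ we have $g_i^2\le g_j^2/4$, so $\lambda\ge\frac7{10}g_i^2$. It suffices to show that

$$
60\int_0^1\Big(\tfrac7{10}-(1-(1+\theta)t)^2\Big)\big(a(1-t)+bt\big)^2dt\ge0
$$

for all $a,b$ and $0\le\theta\le\frac12$. This expression is concave in $\theta$. At $\theta=0$ and $\theta=\frac12$, it equals

$$
2a^2+8ab+12b^2\qquad\text{and}\qquad\tfrac92a^2+\tfrac{21}2ab+12b^2,
$$

respectively. Both forms are positive definite, which completes the contradiction. ∎

*Proof of Theorem 6(ii).* We first construct a measure for which $\mathcal S=X_0$. Choose $\Lambda$ by Lemma 11 with $E=E_{11}$. Let $w\in X$ have coefficient vector $(E+\Lambda)^{-1}e_0$. Its coefficient $w_i$ equals $w(\xi_i)$ for $i\ge1$. Define the positive measure

$$
\gamma=\sum_{i=1}^nd_i\,w_i^{1-q}\,\delta_{\xi_i}.
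$$

Writing $\chi_0$ for the coefficient of $\phi_0$ in $\chi$, consider the strictly convex coercive function

$$
\Psi(\chi)=\frac12\|\chi\|^2+\frac1{q+1}\int\chi^{q+1}d\gamma-\chi_0,\qquad\chi\in X.
$$

The equation $(E+\Lambda)w=e_0$ says that $w$ is its unique critical point.

The $L^2$ gradient of $\Psi$ at $\chi$ is $\chi+F_\gamma(\chi)$ plus a multiple of $g$, so it maps $\mathcal W$ into $\mathcal W$. At the minimizer of $\Psi$ over $\mathcal W$, the gradient is also orthogonal to $\mathcal W$, and hence is zero. Therefore $w\in\mathcal W$.

For this $w$, equation (13) reads $\Lambda v=\lambda Ev$ with $v_0=0$. Lemmas 10 and 11 now give $\mathcal S=X_0$.

By the minimality of $\mathcal S$, we can choose a basis of $X_0$ successively in the form

$$
s_k=F_\gamma\Big(a_{k0}\,g+\sum_{1\le i<k}a_{ki}s_i\Big),\qquad k=1,\dots,n .
$$

Keep the numbers $a_{ki}$ fixed and let $\gamma$ vary. The vectors $s_k$ always belong to the corresponding $\mathcal S$. Their determinant is a polynomial in the finitely many moments $\int\phi_{i_0}\cdots\phi_{i_q}\,d\gamma$.

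This determinant is nonzero for the measure above, and remains nonzero when the point masses are slightly mollified. It is thus a nonzero continuous polynomial on $C(\overline\Omega)$, so it is nonzero on an open dense set. On that set $\mathcal S=X_0$. In both cases of the theorem, the energies vanish by Theorem 5(c). ∎
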